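\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\Res}{\mathcal R}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\ul}{\mathrm{ul}}
\newcommand{\eps}{\varepsilon}

\title[Controllability and energy bounds for the KdV-B equation]
{A Hopf--Lax criterion for $L^2_{\loc}$ controllability, and automatic energy bounds, for the nonlinear Korteweg--de Vries--Burgers equation on a half-line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Real solutions of the nonlinear Korteweg--de Vries--Burgers equation are studied on a half-line and on the line, with no condition at spatial infinity. Suppose that each of the states $u_0,u_T$ is the sum of a Lipschitz function and a uniformly locally square integrable function. We prove that a distributional solution in $L^2_{\loc}$ joins $u_0$ to $u_T$ in time $T$ if and only if their primitives satisfy a Hopf--Lax inequality up to a constant. For $L^2$ states this means that $\int_0^x(u_T-u_0)$ is bounded below. No smallness is needed, and the viscosity may vanish. For positive viscosity we also prove that a solution of locally finite energy with $L^2$ initial data always has bounded total energy. On the line, there is exactly one global solution of locally finite energy whenever the viscosity is positive and $\int_{-R}^Ru_0^2=O(R^{3/2})$.
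\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the Korteweg--de Vries--Burgers (KdV-B) control system
\begin{equation}\label{eq}
u_t+\sigma u_{xxx}-\nu u_{xx}=\tfrac12(u^2)_x,\qquad x>0,\quad 0<t<T,
\end{equation}
where $u$ is real, $\sigma=\pm1$ and $\nu\ge0$. For $\sigma=1$ there is one boundary input, $u(0,t)$. For $\sigma=-1$ there are two, $u(0,t)$ and $u_x(0,t)$. The reflection
\begin{equation}\label{refl}
u(x,t)\mapsto-u(-x,t)
\end{equation}
changes the sign of $\sigma$, so \eqref{eq} covers the positive and the negative half-line. The model goes back to Su and Gardner \cite{SG}, and $\nu=0$ gives the KdV equation.

For $\nu>0$ and data in Sobolev spaces, well-posedness was studied by Molinet and Ribaud \cite{MR} on the line, by Bona, Sun and Zhang \cite{BSZ} for $\sigma=1$, and by Esquivel and Rivas \cite{ER} for $\sigma=-1$. Less is known without decay. The linear equation has smooth nonzero solutions with zero initial data \cite[Theorem 8.6.7]{Ho}. For KdV, Cohen and Kappeler \cite{CK} found such solutions in a thin region around $t=0$. Chapouto, Killip and Vi\c san \cite{CKV} proved uniqueness of bounded KdV solutions, and Wang \cite{Wa} constructed global ones for smooth data with bounded derivatives. For the viscous Burgers equation, uniqueness without growth conditions follows from the Cole--Hopf transform and Widder's theorem \cite{Wi}. These nonlinear results use exact solvability, which is not available for KdV-B.

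The control problem on the half-line was opened by Rosier \cite{Ro}. He showed that the \emph{linear} KdV equation is not null controllable by solutions of bounded energy, but becomes exactly controllable when all $L^2_{\loc}$ solutions are admitted. Gallego \cite{Ga} obtained the positive result for linear KdV-B with $\sigma=1$, and Esquivel and Rivas \cite{ER} treated both statements for $\sigma=-1$. For nonlinear KdV, Capistrano-Filho and Gallego \cite{CG} consider small data and targets that the linear system can already reach. To our knowledge, it has remained open what trajectories of unbounded energy can achieve for the nonlinear equations.

Our main result settles this for states that are sums of a Lipschitz function and a uniformly locally square integrable function, and in particular for all $L^2$ states. An $L^2_{\loc}$ trajectory from $u_0$ to $u_T$ exists if and only if
\[
\inf_{x,y\ge0}\Big\{\int_0^xu_T-\int_0^yu_0+\frac{(x-y)^2}{2T}\Big\}>-\infty .
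\]
Thus the linear theorem fails for the nonlinear equation, even for arbitrarily small data. There is exactly one obstruction, and it does not depend on $\sigma$ or $\nu$.

The trajectories we construct are rough. Our second result shows that, when $\nu>0$, locally regular trajectories gain nothing from the absence of a condition at infinity: a solution of locally finite energy with $L^2$ initial data has bounded total energy. The same estimates give global existence and uniqueness on the line, among all solutions of locally finite energy, for a class of data containing $L^\infty(\R)$.

The proofs draw on several known ideas. The obstruction combines the test function method \cite{MP} with integration along segments, as in parabolic Harnack inequalities \cite{Mo}. The trajectories come from convex integration \cite{DS} with perturbations concentrated in time, as in \cite{BV,CL}. Very weak nonunique solutions of periodic KdV were constructed by Christ \cite{Ch} and, by convex integration, by Gismondi, Ma, Pathak and Radu \cite{GMPR}. Those works define the nonlinear term in an extended sense, whereas here $u^2$ is a locally integrable function. The energy bounds use Kato's identity \cite{Ka}, the Gardner transform \cite{MGK} (compare the use of the Miura map in \cite{BK}), and an interaction functional of the type found in \cite{GO,GP}.

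Section 2 states the results. Section 3 contains an inequality valid for every weak solution. Section 4 proves the energy bounds and the well-posedness theorem. Section 5 proves the controllability results, using a perturbation lemma shown in the appendix.

\section{Notation and main results}

All functions are real. Let $I=[0,\infty)$ or $I=\R$. Local spaces refer to compact subsets of $I$ or of $I\times[0,T]$. Let $L^2_{\ul}(I)$ be the space of functions whose $L^2$ norms on unit intervals are uniformly bounded, and set
\[
\B(I)=\{f_1+f_2:\ f_1\text{ Lipschitz on }I,\ f_2\in L^2_{\ul}(I)\}.
\]
This space contains $L^2(I)$, $L^\infty(I)$ and the affine functions. We write
\[
U_0(x)=\int_0^xu_0,\qquad U_T(x)=\int_0^xu_T .
\]
Fix an even $\rho\in C_c^\infty(-1,1)$ of integral one which is the fourth power of a smooth function. Then $|\rho'|+|\rho''|\le C\rho^{1/2}$. Put $\rho_\ell=\ell^{-1}\rho(\cdot/\ell)$ and $\bar f=\rho*f$, the convolution being in $x$. On the half-line, $\bar f$ is defined for $x\ge1$.

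\begin{definition}
A \emph{weak solution} on $I\times[0,T]$ is a function $u\in L^2_{\loc}(I\times[0,T])$ which satisfies the equation in \eqref{eq} in the sense of distributions in the interior. It is an \emph{energy solution} if
\[
u\in C([0,T];L^2(K))\cap L^2(0,T;H^1(K))
\]
for every compact interval $K\subset I$.
\end{definition}

Neither notion involves a condition at infinity. For a weak solution, $t\mapsto\int u\phi\,dx$ is absolutely continuous on $[0,T]$ for each test function $\phi$. This defines $u(t)$ for every $t\in[0,T]$. As in \cite{Ro,Ga,ER}, no boundary condition is imposed in the control problem: the controls are the traces of the trajectory at $x=0$.

The main results are the following.

\medskip\noindent$\bullet$ \emph{Energy bounds without conditions at infinity.}

\begin{theorem}\label{energy}
Let $\nu>0$ and $0\le p\le3$. Let $u$ be an energy solution on $[0,\infty)\times[0,T]$ whose initial state satisfies $\int_0^Ru_0^2=O(R^p)$ as $R\to\infty$. Then, for every $T'<T$,
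\[
\sup_{0\le t\le T'}\int_0^Ru^2\,dx+\int_0^{T'}\!\!\int_0^Ru_x^2\,dx\,dt=O(R^p).
\]
If $u_0\in L^2(0,\infty)$, then $u\in L^\infty(0,T;L^2(0,\infty))\cap L^2(0,T;H^1(0,\infty))$.
\end{theorem}

\begin{theorem}\label{wp}
Let $\nu>0$, and let $u_0\in L^2_{\loc}(\R)$ satisfy $\int_{-R}^Ru_0^2=O(R^{3/2})$ as $R\to\infty$. For every $T>0$ there is exactly one energy solution on $\R\times[0,T]$ with $u(0)=u_0$.
\end{theorem}

\noindent$\bullet$ \emph{Controllability of the nonlinear equation by $L^2_{\loc}$ solutions.}

\begin{theorem}\label{control}
Let $\nu\ge0$, $T>0$ and $u_0,u_T\in\B(I)$. There is a weak solution on $I\times[0,T]$ with $u(0)=u_0$ and $u(T)=u_T$ if and only if
\begin{equation}\label{HL}
\inf_{x,y\in I}\Big\{U_T(x)-U_0(y)+\frac{(x-y)^2}{2T}\Big\}>-\infty .
\end{equation}
If $u_0\in L^2_{\ul}(I)$, then \eqref{HL} is equivalent to
\begin{equation}\label{mass}
\inf_{x\in I}\int_0^x(u_T-u_0)>-\infty,
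\end{equation}
and this condition is sufficient for every target $u_T\in L^2_{\loc}(I)$. In both cases the solution can be chosen in $C([0,T];H^{-1}_{\loc})$.
\end{theorem}

\noindent$\bullet$ \emph{Lack of null controllability for small data.}

\begin{corollary}\label{nonull}
Let $I=[0,\infty)$ and $\eps,T>0$.
\begin{enumerate}
\item For $\nu\ge0$, no weak solution joins $\eps(1+x)^{-1}$ to $0$.
\item For $\nu>0$, the state $-\eps(1+x)^{-2}$ is joined to $0$ by a weak solution, but by no energy solution.
\end{enumerate}
\end{corollary}

\begin{remark}
The nonlinear form of Rosier's equation, $y_t+y_x+y_{xxx}+yy_x=0$, becomes \eqref{eq} for $u=-1-y$. Hence $y_0,y_T\in L^2(0,\infty)$ are joined by a weak solution exactly when $\sup_x\int_0^x(y_T-y_0)<\infty$.

For unbounded states the time matters. If $u_0=ax$ and $u_T=bx$, then \eqref{HL} says that $aT<1$ and $b\ge a/(1-aT)$. For example, $-x$ can be steered to $-x/2$ if and only if $T\le1$.
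\end{remark}

\begin{remark}
We do not claim that the trajectories of Theorem \ref{control} are determined by their traces, or that they are continuous in $L^2$ near $t=0,T$ as the linear ones are. We also do not characterize the states reachable by energy solutions.
\end{remark}

\section{Analysis of the weak solutions}

In this section $\nu\ge0$. The first lemma bounds the linear terms by the local variance.

\begin{lemma}\label{var}
There is $C_0=C_0(\nu)$ such that every $f\in L^2_{\loc}$ satisfies
\begin{equation}\label{vareq}
|\sigma\bar f''-\nu\bar f'|\le\tfrac14\big(\overline{f^2}-\bar f^{\,2}\big)+C_0 .
\end{equation}
If $f\in\B(I)$ and $F'=f$, then $\bar F-F$ is bounded.
\end{lemma}

\begin{proof}
For $j=1,2$ we have $\bar f^{(j)}(x)=\int\rho^{(j)}(x-y)(f(y)-\bar f(x))\,dy$. Since $|\rho^{(j)}|\le C\rho^{1/2}$, its modulus is at most $C(\overline{f^2}-\bar f^{\,2})^{1/2}$. This gives \eqref{vareq}. As $\rho$ is even,
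\[
\bar F(x)-F(x)=\frac12\int\rho(z)\int_0^z\big(f(x+s)-f(x-s)\big)\,ds\,dz,
\]
which is bounded for $f\in\B(I)$.
\end{proof}

Let $u$ be a weak solution with $u(0)=u_0\in L^2_{\loc}(I)$. It has a \emph{potential} $w$, with $w_x=u$, $w(0)=U_0$ and
\begin{equation}\label{pot}
\int w(t)\phi-\int U_0\phi=\int_0^t\!\!\int\big(\tfrac12u^2\phi-\sigma u\phi''-\nu u\phi'\big)
\end{equation}
for all $t\in[0,T]$ and all test functions $\phi$ in the interior of $I$. Indeed, for $\int\phi=0$ this is the equation, tested with a primitive of $\phi$. The additive constant in $w(t)$ is then fixed by imposing \eqref{pot} for one $\phi$ of integral one. If $u(T)=u_T$, then $w(T)-U_T$ is constant.

\begin{proposition}\label{harnack}
For $0\le s<t\le T$, and all $x,y$ at which $\bar w$ is defined,
\begin{equation}\label{har}
\bar w(x,t)-\bar w(y,s)+\frac{(x-y)^2}{2(t-s)}\ge-C_0(t-s).
\end{equation}
If moreover $\int_0^Ru_0^2=O(R^3)$, then for each $T'<T$
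\begin{equation}\label{cubic}
\int_0^{T'}\!\!\int_0^Ru^2\,dx\,dt=O(R^3).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{pot} and \eqref{vareq},
\begin{equation}\label{super}
\bar w_t=\tfrac12\overline{u^2}-\sigma\bar u_{xx}+\nu\bar u_x
\ge\tfrac12\bar w_x^2+\tfrac14\big(\overline{u^2}-\bar u^2\big)-C_0 .
\end{equation}
Since $\bar w_t\in L^1(0,T;C^1(K))$ for compact $K$, the chain rule holds along segments. Along a segment of velocity $c$, the derivative of $\bar w$ is at least
\[
\tfrac12\bar w_x^2+c\bar w_x-C_0\ge-\tfrac12c^2-C_0 .
\]
This proves \eqref{har}.

Joining $(y,T')$ to $(1,T)$ gives $\bar w(y,T')\le Cy^2$ for $y\ge1$. The assumption on $u_0$ gives $|\bar U_0(y)|\le Cy^2$. By \eqref{super}, $\bar w_t\ge\frac14\overline{u^2}-C_0$, and so $\int_0^{T'}\overline{u^2}(y,t)\,dt\le Cy^2$. Integration in $y$ yields \eqref{cubic}.
\end{proof}

\section{Energy bounds and well-posedness of the nonlinear KdV-B}

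Here $\nu>0$. The scaling $u\mapsto\nu^{-2}u(x/\nu,t/\nu^3)$ lets us take $\nu=1$. On intervals of length at least one we use
\begin{equation}\label{GN}
\|f\|_{L^\infty}^2\le C\|f\|_{L^2}\|f\|_{H^1}.
\end{equation}
In particular, energy solutions lie in $L^6_{\loc}$. Mollification in $x$ therefore justifies Kato's identity
\begin{equation}\label{kato}
\frac{d}{dt}\int u^2\phi+\int(2\phi+3\sigma\phi_x)u_x^2
=\int u^2(\phi_t+\sigma\phi_{xxx}+\phi_{xx})-\frac23\int u^3\phi_x
\end{equation}
for weights $\phi$ that are $C^1$ in time with values in the test functions.

For an energy solution on the half-line and a compact interval $J\subset[0,T]$, put
\[
E_J(R)=1+\sup_{t\in J}\int_0^Ru^2+\int_J\!\int_0^Ru_x^2,
\qquad M_J(R)=\int_J\!\int_0^Ru^2 .
\]
Fix a smooth nondecreasing $\zeta$ with $\zeta=0$ on $(-\infty,1]$ and $\zeta=1$ on $[2,\infty)$. Set $\zeta_L(x)=\zeta(L+1-x)$, which falls from $1$ to $0$ on $[L-1,L]$.

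\subsection{A polynomial bound}

We first record an absorption inequality. Let $\phi=\psi^2$ and $\psi=\omega\chi^2$ on $[0,L]$. Here $0<\omega\le1$ and $|\omega^{(j)}|\le C\omega$ for $j\le3$, while $\chi$ is $\zeta_L$ or $\zeta\zeta_L$. For a function $f$ in the energy class set
\[
X=\sup_t\int f^2\phi+\iint f_x^2\phi,\qquad N=\iint f^2\omega^{2/3}.
\]
We have $|\phi'|\le C\psi^{3/2}\omega^{1/2}$, and $\|\psi f\|_{L^6_{x,t}}^2\le C(X+N)$ because $\psi f$ vanishes at $x=L$. H\"older's inequality gives $\iint|f|^3|\phi'|\le C(X+N)^{3/4}N^{3/4}$. Hence, for every $\eta>0$,
\begin{equation}\label{absorb}
\iint|f|^3|\phi'|+\iint f^2\big(|\phi''|+|\phi'''|\big)\le\eta X+C_\eta(1+N)^3 .
\end{equation}

\begin{proposition}\label{poly}
Let $u$ be an energy solution on $[0,\infty)\times[0,T]$ with $\int_0^Ru_0^2=O(R^3)$. Then $E_{[0,T']}(R)=O(R^9)$ for every $T'<T$.
\end{proposition}

\begin{proof}
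Constants may depend on $u$ and $T'$, but not on $R\ge2$ or on the cutoff position $L$, which will tend to infinity. We first treat $\sigma=1$. This is the harder case, since short waves then travel inwards from $+\infty$.

\emph{Step 1: an exponential bound.}
Take $\omega=e^{-3x/8}$ and $\chi=\zeta\zeta_L$. Then $2\phi+3\phi'\le-\phi/4$ for $x\ge2$. By \eqref{cubic}, there is $t_1\in(T',T)$ with
\[
\int_0^\infty u^2(x,t_1)\,\omega^2\,dx+\int_0^{t_1}\!\!\int_0^\infty u^2\omega^{2/3}<\infty .
\]
Integrate \eqref{kato} backwards from $t_1$ and apply \eqref{absorb} with $f=u$. The region $1\le x\le2$ contributes a constant, so $X\le C$ uniformly in $L$. Consequently
\begin{equation}\label{expo}
\sup_{t\le T'}\int_0^{L}u^2\le Ce^{3L/4}\qquad\text{for all }L\ge1 .
\end{equation}

\emph{Step 2: the Gardner transform.}
From now on $0\le t\le T'$. Let $z=\rho_\delta*(\zeta u)$ with $\delta\le1/L$. This function is $C^1$ in $t$, smooth in $x$, and zero near $x=0$. It solves
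\begin{equation}\label{zeq}
z_t+\sigma z_{xxx}-z_{xx}-zz_x=f+g_x,
\end{equation}
with
\[
f=\rho_\delta*f_0,\qquad g=\rho_\delta*g_0+\tfrac12\big(\rho_\delta*(\zeta u)^2-z^2\big).
\]
The functions $f_0,g_0\in L^2$ come from the cutoff $\zeta$ and are supported in $1\le x\le2$. Since $u\in L^4_{\loc}$, we can choose $\delta=\delta(L)$ so that $f$ and $g$ are bounded in $L^2((0,L)\times(0,T'))$, uniformly in $L$.

Let $\eps=e^{-2L/7}$. For each $t$ define $v$ by the ordinary differential equation
\begin{equation}\label{gard}
v+\eps v_x+\tfrac16\eps^2v^2=z,\qquad v(0,t)=0 .
\end{equation}
As long as $\eps^2|v|\le1$, multiplication by $2v$ gives
\begin{equation}\label{ric}
\eps v^2(x,t)+\frac23\int_0^xv^2\le\int_0^xz^2 .
\end{equation}
With \eqref{expo}, this implies $\eps^4v^2\le C\eps^3e^{3L/4}=Ce^{-3L/28}$. For large $L$, therefore, $v$ exists on $[0,L]$, and $\eps^2\|v\|_{L^\infty}\to0$ as $L\to\infty$. From \eqref{gard}, \eqref{ric} and \eqref{cubic},
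\begin{equation}\label{vb}
\int_0^xv^2(\cdot,0)+\int_0^{T'}\!\!\int_0^xv^2\le C(1+x)^3,
\qquad \int_0^{T'}\!\!\int_0^Lv_x^2\le C\eps^{-2}L^3 .
\end{equation}

Put $\Lambda=1+\eps\partial_x+\frac13\eps^2v$ and $P=v+\frac16\eps^2v^2$. Differentiation of \eqref{gard} gives
\[
z_t=\Lambda v_t,\qquad z_{xxx}-zz_x=\Lambda(v_{xxx}-Pv_x),\qquad
z_{xx}=\Lambda v_{xx}+\tfrac13\eps^2v_x^2 .
\]
Thus $F:=v_t+v_{xxx}-v_{xx}-Pv_x$ satisfies $\Lambda F=f+g_x+\frac13\eps^2v_x^2$.

Let $\Lambda^{-1}$ be the inverse with zero value at $x=0$. Its kernel lies between $0$ and $\eps^{-1}e^{-(x-y)/(2\eps)}\mathbf 1_{y<x}$. So $\Lambda^{-1}$ has norm at most $2$ on $L^2(0,L)$, and also on $L^1(\phi\,dx)$ for every nonincreasing $\phi\ge0$. With $G=\Lambda^{-1}g$ we have $g_x=\Lambda G_x+\frac13\eps^2v_xG$. All these functions vanish near $x=0$, and hence
\begin{equation}\label{F}
F=G_x+\Lambda^{-1}f+\tfrac13\eps^2\Lambda^{-1}\big(v_x(v_x+G)\big).
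\end{equation}

\emph{Step 3: a forward estimate.}
Now take $\omega^2=(1+e^{3(x-R)/5})^{-1}$ and $\chi=\zeta_L$, with $L\ge R+1$. The weight $\phi$ is nonincreasing, $\phi\ge\frac12$ on $[0,R]$, and
\[
2\phi+3\phi'\ge\tfrac15\phi-C\omega^2\mathbf 1_{[L-1,L]} .
\]
Let $X$ and $N$ refer to $v$. By \eqref{vb}, $N+\int v^2(\cdot,0)\phi\le CR^3$. We have
\[
\frac d{dt}\int v^2\phi+\int(2\phi+3\phi')v_x^2
=\int v^2(\phi'''+\phi'')-\int\Big(\frac23v^3+\frac{\eps^2}{12}v^4\Big)\phi'+2\int vF\phi .
\]
Since $\eps^2|v|\le1$, the first two terms on the right are covered by \eqref{absorb}. For the third we use \eqref{F}, integrating by parts in the term $G_x$:
\[
\int_0^{T'}\Big|\int vF\phi\Big|\,dt\le C\big(X^{1/2}+N^{1/2}\big)+C\eps^2\|v\|_{L^\infty}(X+1).
\]
By \eqref{vb}, the error coming from $[L-1,L]$ is at most
\[
Ce^{-3(L-R)/5}\eps^{-2}L^3=Ce^{3R/5}L^3e^{-L/35},
\]
which tends to zero. Thus $X\le CR^9$ for all $L\ge L_0(R)$. By this bound and \eqref{gard}, $v-z\to0$ in $L^2((0,R)\times(0,T'))$ as $L\to\infty$. Also $z\to\zeta u$ in that space. Lower semicontinuity finishes the case $\sigma=1$.

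If $\sigma=-1$, the weight of Step 3 satisfies $2\phi+3\sigma\phi'\ge2\phi$. Step 3 then applies directly to \eqref{zeq}, with $v=z$ and $F=f+g_x$, and there is no error from $[L-1,L]$.
\end{proof}

\subsection{The nonlinear flux}

\begin{proposition}\label{flux}
Let $u$ be an energy solution on the half-line, $|J|\le1$ and $R\ge4$. Write $E=E_J(4R)$, $M=M_J(4R)$ and
\[
\Gamma=\alpha^{1/2}+\alpha^{2/3}+\beta+\beta^2,\qquad \alpha=E/R^3,\quad\beta=M/R^3 .
\]
Then, with an absolute constant $C$,
\[
\frac1R\int_J\!\int_R^{2R}|u|^3\le C(\Gamma ME)^{1/2}.
\]
\end{proposition}

\begin{proof}
Note that $M\le E$. Let $\theta(x)=\theta_0(x/R)^4$, where $\theta_0\in C_c^\infty(\frac12,3)$, $0\le\theta_0\le1$, and $\theta_0=1$ on $[1,2]$. By the Cauchy--Schwarz inequality, it suffices to prove
\[
Q:=\iint\theta u^4\le CR^2\Gamma E .
\]

Add a constant to the potential so that $\int\theta w=0$ at the left end of $J$. By \eqref{pot}, $|\int\theta w|\le C(M+R^{-1/2}M^{1/2})$ throughout $J$. The oscillation of $w(t)$ on $[0,4R]$ is at most $(4RE)^{1/2}$. Therefore
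\begin{equation}\label{Bw}
B:=\sup_{[0,4R]\times J}|w|\le CR^2\big(\beta+\alpha^{1/2}\big).
\end{equation}

Choose $\ell=E^{-1/3}$ and write $f_\ell=\rho_\ell*f$. On $K=[R/2,3R]$ we have $|u_\ell|\le C\ell^{-1/2}E^{1/2}=CE^{2/3}$. The difference $d=u-u_\ell$ satisfies
\[
\|d\|_{L^2(K)}\le C\min\big\{E^{1/2},\ \ell\|u_x\|_{L^2(0,4R)}\big\},\qquad
\|d\|_{H^1(K)}\le C\|u_x\|_{L^2(0,4R)} .
\]
So \eqref{GN} gives $\int_J\int_Kd^4\le C\ell E^2=CE^{5/3}$, and also $\int_J\int_0^{4R}u^4\le CE^2$. By Jensen's inequality and $|\theta_\ell-\theta|\le C\ell$,
\[
\iint\theta u^2(u^2)_\ell\le\frac12\iint(\theta+\theta_\ell)u^4\le Q+CE^{5/3}.
\]
By H\"older's inequality, $\iint\theta u^3u_\ell\ge Q-CQ^{3/4}E^{5/12}$. It follows that
\begin{equation}\label{low}
Z:=\iint\theta\Big(\frac23u^3u_\ell-\frac12u^2(u^2)_\ell\Big)\ge\frac18Q-CE^{5/3}.
\end{equation}

To bound $Z$ from above, use \eqref{kato} with $\phi=\theta w_\ell$. Then $\phi_x=\theta u_\ell+\theta'w_\ell$. By \eqref{pot}, the terms containing $\partial_x^2u_\ell$ cancel in
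\begin{align*}
\phi_t+\sigma\phi_{xxx}+\phi_{xx}={}&\tfrac12\theta(u^2)_\ell+(2\theta+3\sigma\theta')\partial_xu_\ell\\
&+(3\sigma\theta''+2\theta')u_\ell+(\sigma\theta'''+\theta'')w_\ell .
\end{align*}
Integrating \eqref{kato} over $J$, and using $|\theta'|\le CR^{-1}\theta^{1/2}$, we obtain
\[
Z\le C(B+E^{2/3})E+CQ^{1/2}E^{1/2}+CBR^{-1}Q^{1/2}M^{1/2}.
\]
The second term comes from $\partial_xu_\ell$, and the third from $u^3\theta'w_\ell$. Together with \eqref{low}, this gives
\[
Q\le C(B+E^{2/3})E+CB^2R^{-2}M .
\]
Now use \eqref{Bw}, $E^{2/3}=R^2\alpha^{2/3}$, $\alpha M=\beta E$ and $M\le E$.
\end{proof}

\subsection{Proof of Theorem \ref{energy}}

Let $J=[s,s+\tau]\subset[0,T']$ with $\tau\le1$. Use \eqref{kato} with $\phi(x)=\zeta(x)(1-\zeta(x/R))$, $R\ge4$. Proposition \ref{flux} gives
\begin{equation}\label{rec}
E_J(R)\le C_*+C\int_0^{2R}u^2(\cdot,s)+\frac CRE_J(4R)+C\big(\Gamma M_J(4R)E_J(4R)\big)^{1/2}.
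\end{equation}
Here $C$ is absolute, and $C_*$ depends only on $E_{[0,T]}(2)$.

Suppose first that $\int_0^Ru^2(\cdot,s)=O(R^3)$, and put $e(R)=R^{-3}E_J(R)$. By \eqref{cubic}, $\beta$ is bounded. For large $R$, \eqref{rec} and Young's inequality give
\[
e(R)\le C+\frac CRe(4R)+C\big(1+e(4R)\big)^{5/6}\le C'+4^{-7}e(4R).
\]
Proposition \ref{poly} says that $e(R)=O(R^6)$, so iteration shows that $e(R)=O(1)$. Covering $[0,T']$ by successive intervals, we obtain $E_{[0,T']}(R)=O(R^3)$.

Hence $\Gamma$ is bounded, uniformly in $R\ge4$ and $J\subset[0,T']$. Since $M_J\le\tau E_J$, the last term of \eqref{rec} is at most $C''\tau^{1/2}E_J(4R)$, with $C''$ independent of $J$. Fix $\tau$ with $C''\tau^{1/2}\le4^{-5}$. If $\int_0^Ru^2(\cdot,s)=O(R^p)$, then for large $R$
\[
E_J(R)\le CR^p+4^{-4}E_J(4R).
\]
Iteration gives $E_J(R)=O(R^p)$. Finitely many such steps cover $[0,T']$.

If $p=0$, we now know that $u\in L^3((0,\infty)\times(0,T'))$. Let $R\to\infty$ in \eqref{kato}, integrated from time $0$, with the same weight. The resulting energy bound depends only on $\|u_0\|_{L^2}$, $T$ and $E_{[0,T]}(2)$. We may therefore let $T'\to T$. \qed

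\subsection{Proof of Theorem \ref{wp}}

In this subsection $E_J(R)$ and $M_J(R)$ are defined with $(-R,R)$ in place of $(0,R)$. Let $\omega(x)=1/\cosh(x/6)$.

\begin{lemma}\label{stab}
For each $K>0$ there are $\tau\in(0,1]$ and $C>0$ with the following property. Let $u,\tilde u$ be energy solutions on $\R\times J$, where $J=[s,s']$ has length at most $\tau$. Suppose that both satisfy $E_J(R)\le KR^{3/2}$ for $R\ge1$. Then $d=u-\tilde u$ satisfies, for every $R\ge2$,
\[
\sup_J\|\omega d\|_{L^2}^2+\int_J\|\omega d_x\|_{L^2}^2
\le C\big(e^{R/6}\|\omega d(s)\|_{L^2}^2+R^3e^{-R/6}\big).
\]
\end{lemma}

\begin{proof}
Let $a=u+\tilde u$, $\psi=\omega\,\zeta_R(|x|)$ and $\phi=\psi^2$. As in \eqref{kato},
\[
\frac d{dt}\int d^2\phi+\int(2\phi+3\sigma\phi')d_x^2
=\int d^2(\sigma\phi'''+\phi'')+\frac12\int(a_x\phi-a\phi')d^2 .
\]
We have $3|(\omega^2)'|\le\omega^2$. By \eqref{GN} and Young's inequality,
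\[
\int(|a|+|a_x|)(\psi d)^2\le\tfrac14\|\psi d\|_{H^1}^2+C\|a\|_{H^1(-R,R)}^{4/3}\|\psi d\|_{L^2}^2 .
\]
Hence
\[
\frac d{dt}\int d^2\phi+\frac12\int d_x^2\phi\le C\big(1+\|a\|_{H^1(-R,R)}^{4/3}\big)\int d^2\phi+r(t).
\]
Here $r\ge0$ bounds the terms in which $\zeta_R$ is differentiated. They are supported in $R-1\le|x|\le R$, so $\int_Jr\le CR^3e^{-R/3}$. Moreover,
\[
\int_J\|a\|_{H^1(-R,R)}^{4/3}\le C\tau^{1/3}K^{2/3}R .
\]
For small $\tau$, the factor in Gronwall's lemma is thus at most $Ce^{R/6}$. Finally, the region $|x|\ge R-1$ contributes at most $CR^{3/2}e^{-R/3}$ to the left side of the claimed inequality.
\end{proof}

\emph{Uniqueness.} By Theorem \ref{energy} and the reflection \eqref{refl}, every energy solution with datum $u_0$ satisfies $E_{[0,T']}(R)=O(R^{3/2})$ for $T'<T$. Apply Lemma \ref{stab} on successive intervals and let $R\to\infty$. Two such solutions agree on $[0,T']$, and by continuity on $[0,T]$.

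\emph{Existence.} The data $u_0\mathbf 1_{[-n,n]}$ belong to $L^2(\R)$. By \cite{MR} they have global solutions $u^n\in C([0,\infty);L^2)$, lying in every $H^k$ for $t>0$. The energy identity gives $u^n_x\in L^2(\R\times(0,\infty))$.

Let $u=u^n$ and $J=[s,s+1]$, and suppose that $\int_{-R}^Ru^2(\cdot,s)\le K_0R^{3/2}$ for $R\ge1$. Use \eqref{kato} with $\phi=1-\zeta(|x|/R)$, and Proposition \ref{flux} on both half-lines. As in \eqref{rec},
\[
E_J(R)\le C_1R^{3/2}+C\big(R^{-1}+\Gamma^{1/2}\big)E_J(4R),\qquad R\ge4,
\]
with $C_1=C_1(K_0)$. If $E_J(4R)\le2C_1(4R)^{3/2}$, then $\Gamma\le C(K_0)R^{-3/4}$. For $R\ge R_1(K_0)$ it follows that $E_J(R)\le2C_1R^{3/2}$. This bound holds for all sufficiently large $R$, because $u^n$ has finite total energy. By descending induction it holds for all $R\ge R_1$.

Repeating the argument on successive unit intervals gives $E_{[0,T]}(R)\le KR^{3/2}$ for $R\ge1$, uniformly in $n$. By Lemma \ref{stab}, applied on successive intervals, $(\omega u^n)$ is a Cauchy sequence in $C([0,T];L^2)\cap L^2(0,T;H^1)$. The limit of $u^n$ is the required solution. \qed

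\section{Controllability}

We return to $\nu\ge0$ and define
\[
\Res[V]=V_t+\sigma V_{xxx}-\nu V_{xx}-\tfrac12V_x^2 .
\]
If $\Res[w]=0$, then $w_x$ solves \eqref{eq}. We first show that it is enough to solve the strict inequality $\Res[V]>0$.

\subsection{From supersolutions to solutions}

\begin{proposition}\label{hp}
Let $V\in C^\infty(\R\times(0,T))\cap C(\R\times[0,T])$ satisfy $V_x\in L^2_{\loc}(\R\times[0,T])$ and $\Res[V]>0$. Then there is $w\in C([0,T];L^2_{\loc}(\R))$, with $w_x\in L^2_{\loc}(\R\times[0,T])$, such that $\Res[w]=0$ in distributions and $w=V$ at $t=0$ and $t=T$.
\end{proposition}

\begin{proof}
For a test function $\phi(x)\ge0$, the integrals $\int_s^t\!\int\Res[V]\phi$ are bounded uniformly in $0<s<t<T$. Thus $\Res[V]$ is integrable on each box $\Omega=(j,j+1)\times(0,T)$, $j\in\mathbb Z$. Fix a box, and put $D=\iint_\Omega\Res[V]$.

Using a lower Riemann sum, choose finitely many disjoint open rectangles $Q_i\Subset\Omega$ such that
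\[
\sum_ir_i|Q_i|\ge D/2,\qquad r_i=\inf_{Q_i}\Res[V]>0 .
\]
Cut each $Q_i$ into thin time slices and apply Lemma \ref{packet} in each slice. At a given time, at most one slice of each $Q_i$ is present. For any $\eta>0$ we thus obtain $W\in C_c^\infty(\bigcup_iQ_i)$ with
\[
\Res[V+W]>0,\qquad\sup_t\|W(t)\|_{L^2}\le\eta,\qquad\iint W_x^2\ge\frac D{400}.
\]
Integration by parts gives
\[
0<\iint_\Omega\Res[V+W]=D+\iint V_{xx}W-\frac12\iint W_x^2 .
\]
Since $V_{xx}$ is bounded on $\bigcup_iQ_i$, the middle term has modulus at most $D/1600$ when $\eta$ is small. Then
\[
\iint_\Omega\Res[V+W]\le\Big(1-\frac1{1600}\Big)D,\qquad\iint W_x^2\le3D .
\]

Do this in every box and iterate, taking $\eta\le2^{-n}$ at the $n$th step. The resulting functions $V_n$ equal $V$ at $t=0,T$, and they converge in $C([0,T];L^2_{\loc})$. On each box, $\iint\Res[V_n]$ and $\iint|\partial_x(V_{n+1}-V_n)|^2$ decay geometrically. So $\partial_xV_n$ converges in $L^2_{\loc}$, while $\Res[V_n]\to0$ in $L^1_{\loc}$. The limit $w$ has the stated properties.
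\end{proof}

\subsection{Proof of Theorem \ref{control}}

If $u_0\in L^2_{\ul}$, then $|U_0(x)-U_0(y)|\le C(1+|x-y|)$. In that case \eqref{HL} and \eqref{mass} are equivalent for every $u_T\in L^2_{\loc}$.

\emph{Necessity.} Take $s=0$ and $t=T$ in \eqref{har}. The functions $w(T)-U_T$, $\bar U_T-U_T$ and $\bar U_0-U_0$ are bounded, the last two by Lemma \ref{var}. This gives \eqref{HL} on the line. On the half-line it gives the bound for $x,y\ge1$. The bound extends to $x,y\ge0$, since the map $x\mapsto\max(x,1)$ does not increase distances and changes $U_0,U_T$ by bounded amounts.

\emph{Sufficiency.} If $I=[0,\infty)$, extend both states by zero. They stay in the same classes, and \eqref{HL} holds on $\R$ because $x\mapsto\max(x,0)$ does not increase distances. So we may take $I=\R$. It suffices to construct $V$ as in Proposition \ref{hp}, with $V(0)=U_0$ and $V(T)-U_T$ constant. The trajectory is then $u=w_x$.

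\emph{Step 1: the inviscid solution.} Let $A=\bar U_0$, so that $A-U_0$ is bounded. Set
\[
\Phi(x,t)=\sup_{y\in\R}\Big\{A(y)-\frac{(x-y)^2}{2t}\Big\}\quad(0<t\le T),\qquad\Phi(x,0)=A(x).
\]
By \eqref{HL}, $\Phi(\cdot,T)\le U_T+C$. Applying \eqref{HL} at the points $x\pm1$, we also get
\[
A(y)-\frac{(x-y)^2}{2t}\le C_R-\frac{|x-y|}T\qquad\text{for }|x|\le R,\ 0<t\le T .
\]
For these $(x,t)$, the supremum may be restricted to a fixed bounded interval, on which $A$ is Lipschitz. By the Hopf--Lax theorem \cite[Section 3.3]{Ev}, $\Phi$ is locally Lipschitz on $\R\times[0,T]$, and $\Phi_t=\frac12\Phi_x^2$ almost everywhere. Inequality \eqref{vareq}, with $f=\Phi_x$, now yields
\begin{equation}\label{Phi}
\bar\Phi_t=\tfrac12\overline{\Phi_x^2}\ge F-C_0,\qquad
F:=\tfrac12(\bar\Phi_x)^2-\sigma\bar\Phi_{xxx}+\nu\bar\Phi_{xx}.
\end{equation}
Moreover,
\begin{equation}\label{ends}
\bar\Phi(\cdot,0)\ge U_0-C,\qquad\bar\Phi(\cdot,T)\le U_T+C .
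\end{equation}
For $u_0,u_T\in\B$, both bounds follow from Lemma \ref{var}. If $u_0\in L^2_{\ul}$ and $u_T$ is arbitrary, the second bound holds because $A$, and hence $\Phi(\cdot,T)$, is globally Lipschitz.

\emph{Step 2: smoothing in time.} All $x$-derivatives of $\bar\Phi$ are continuous on $\R\times[0,T]$, and so is $F$. Take a locally finite smooth partition of unity $(\beta_i)$ on this closed strip, with supports of diameter less than $T/2$. Let $\Phi_i$ be a mollification of $\bar\Phi$ in time near $\operatorname{supp}\beta_i$, one-sided if this support meets $t=0$ or $t=T$.

As the mollification scale tends to zero, $\partial_x^j\Phi_i\to\partial_x^j\bar\Phi$ uniformly on $\operatorname{supp}\beta_i$ for $j\le3$. By \eqref{Phi}, we also have $\partial_t\Phi_i\ge F-C_0-o(1)$ there. The function $V^0=\sum_i\beta_i\Phi_i$ is smooth on the closed strip, and
\[
V^0_t=\sum_i\beta_i\,\partial_t\Phi_i+\sum_i(\partial_t\beta_i)(\Phi_i-\bar\Phi).
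\]
Choosing each scale small enough, we get $|V^0-\bar\Phi|\le1$ and $\Res[V^0]\ge-C_0-1$. By \eqref{ends}, we can add a constant to $V^0$ and choose $c\in\R$ so that
\[
D^0:=V^0(\cdot,0)-U_0\ge0,\qquad D^T:=U_T+c-V^0(\cdot,T)\ge0 .
\]

\emph{Step 3: the end states.} Let $\chi_j\in C_c^\infty(j-1,j+1)$, $j\in\mathbb Z$, be a nonnegative partition of unity. For $*\in\{0,T\}$ and $s>0$, put
\[
G_j^*(\cdot,s)=\rho_{s^{1/3}}*(\chi_jD^*)\ge0 .
\]
The function $\chi_jD^*$ lies in $H^1$, so it is H\"older continuous of order $\frac12$. For $s\le1$, $G_j^*$ is therefore supported in $|x-j|\le2$, and
\[
|\partial_sG_j^*|+|\partial_x^2G_j^*|+|\partial_x^3G_j^*|\le C_js^{-5/6},\qquad
|\partial_xG_j^*|\le C_js^{-1/6}.
\]
Let $\theta$ be smooth and nonincreasing on $[0,\infty)$, with $\theta(0)=1$ and $\theta=0$ on $[1,\infty)$. For numbers $0<\delta_j<\min(1,T/2)$ define
\[
V^1=V^0-\sum_j\theta\Big(\frac t{\delta_j}\Big)G^0_j(x,t)+\sum_j\theta\Big(\frac{T-t}{\delta_j}\Big)G^T_j(x,T-t).
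\]
This function is smooth in the open strip and continuous on the closed one. It satisfies $V^1_x\in L^2_{\loc}$, $V^1(0)=U_0$ and $V^1(T)=U_T+c$.

The terms of $\Res[V^1]$ containing $\theta'$ are nonnegative. Since the supports have bounded overlap, the remaining terms give
\[
\Res[V^1]\ge-C_0-1-\gamma(t)-\gamma(T-t),\qquad
\gamma(s)=s^{-5/6}\sum_jC_j'\,\theta(s/\delta_j),
\]
with constants $C_j'\ge1$ that do not depend on the sequence $(\delta_j)$. Choose this sequence so that $\sum_jC_j'\delta_j^{1/6}<\infty$. Then $\gamma$ is smooth and integrable on $(0,\infty)$. The function
\[
V=V^1+\int_0^t\big(C_0+2+\gamma(s)+\gamma(T-s)\big)\,ds
\]
satisfies $\Res[V]\ge1$ and has the required end values. \qed

\subsection{Proof of Corollary \ref{nonull}}

Both statements about weak solutions follow from \eqref{mass}. Suppose that $\nu>0$ and that an energy solution joins $-\eps(1+x)^{-2}$ to $0$. By Theorem \ref{energy}, $u\in L^2((0,\infty)\times(0,T))$. Its potential satisfies $w(T)-U_0=c-\eps(1+x)^{-1}$ for some constant $c$. With $\phi(x)=\rho_R(x-2R)$, $R\ge1$, identity \eqref{pot} reads
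\[
c-\eps\int\frac{\phi}{1+x}=\int_0^T\!\!\int\big(\tfrac12u^2\phi-\sigma u\phi''-\nu u\phi'\big).
\]
Letting $R\to\infty$ shows that $c=0$. The left side is then at most $-\eps/(1+3R)$. Since $|\phi'|+|\phi''|\le CR^{-3/2}\phi^{1/2}$, the right side is at least $-CTR^{-2}$. This is impossible for large $R$. \qed

\appendix
\section{An auxiliary result for the controllability}

The perturbation below first concentrates part of $\Res[V]$ in a thin tube, which moves with the group velocity of a high frequency. A wave packet of that frequency is then placed inside the tube.

\begin{lemma}\label{packet}
Let $J$ be a bounded open interval, and let $r,B,\eta>0$. There is $\mu_0>0$ with the following property. Let $Q=J\times(t_0,t_0+\mu)$ with $0<\mu\le\mu_0$. Let $V\in C^\infty(Q)$ satisfy $\Res[V]\ge r$ and $|V_x|\le B$. Then there is $W\in C_c^\infty(Q)$ such that
\[
\Res[V+W]>0\ \text{ in }Q,\qquad\sup_t\|W(t)\|_{L^2}\le\eta,\qquad\iint W_x^2\ge\frac{r|Q|}{200}.
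\]
\end{lemma}

\begin{proof}
Fix functions $a,b\in C_c^\infty(J)$ and $\varphi\in C_c^\infty(\frac14,\frac34)$ with values in $[0,1]$. We require that $\int a^2\ge|J|/2$, that $\int\varphi^2\ge\frac14$, and that $b$ is the fourth power of a smooth function and equals $1$ on $\operatorname{supp}a$. Fix also a smooth $\Psi$ rising from $0$ to $1$, such that $\Psi'$ is the fourth power of a function in $C_c^\infty(0,1)$, $\Psi'\le2$, and $\Psi'\ge1$ on $[\frac14,\frac34]$.

Put $m=r\mu/4$. For a small $\ell>0$ and a large $k$, set
\[
y=\frac{3k^2(t-t_0-\mu/2)+\sigma x}{\ell},\qquad\vartheta=kx+\sigma k^3t,
\]
and let $W=W_0+W_1$, where
\[
W_0=m\,b(x)\Big[\Psi(y)-\Psi\Big(\frac{t-t_0}\mu\Big)\Big],\qquad
W_1=\Big(\frac m\ell\Big)^{1/2}a(x)\varphi(y)\sin\vartheta .
\]
The parameters are chosen in the order $\mu_0$, $\ell$, $k$. Constants in $O(\cdot)$ may depend on everything except $k$.

The tube $\{0\le y\le1\}\cap Q$ lies in $|t-t_0-\mu/2|=O(k^{-2})$. Hence $W\in C_c^\infty(Q)$ for large $k$. Also $\|W(t)\|_{L^2}\le m|J|^{1/2}+m^{1/2}$, which is at most $\eta$ if $\mu_0$ is small.

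Let $S=b(x)\Psi'(y)$, so that $0\le S\le2$. Then
\[
\partial_tW_0\ge\frac{3k^2m}\ell S-\frac r2 .
\]
The fourth power assumptions give $|b^{(i)}|\le Cb^{1/2}$ and $|\Psi^{(i+1)}|\le C(\Psi')^{1/2}$ for $0\le i\le2$. Therefore
\[
|\partial_x^jW_0|\le m|b^{(j)}|+O(S^{1/2}),\qquad1\le j\le3 .
\]
It follows that
\[
\Res[V+W_0]\ge\frac r2+\frac{3k^2m}\ell S-C_1(m+m^2)-O(S^{1/2}),
\]
where $C_1$ depends only on $b$, $\nu$ and $B$. Take $\mu_0$ so small that $C_1(m+m^2)\le r/8$. By Young's inequality, the last error is at most $k^2m\ell^{-1}S+O(k^{-2})$. For large $k$ we obtain
\begin{equation}\label{tube}
\Res[V+W_0]\ge\frac r4+\frac{2k^2m}\ell S .
\end{equation}
This proves positivity outside $\operatorname{supp}W_1$.

On $\operatorname{supp}W_1$ we have $S\ge1$. Since $y_t=3\sigma k^2y_x$,
\begin{align*}
(\partial_t+\sigma\partial_x^3-\nu\partial_x^2)W_1
&=k^2(m/\ell)^{1/2}(\nu a-3\sigma a')\varphi(y)\sin\vartheta+O(k),\\
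\partial_xW_1&=k(m/\ell)^{1/2}a\,\varphi(y)\cos\vartheta+O(1).
\end{align*}
Moreover $\partial_x(V+W_0)=O(1)$. By \eqref{tube}, on $\operatorname{supp}W_1$,
\[
\Res[V+W]\ge k^2\Big(\frac{2m}\ell-\frac m{2\ell}-C_2\Big(\frac m\ell\Big)^{1/2}\Big)-O(k),
\]
where $C_2$ depends only on $a$ and $\nu$. Choose $\ell$ so that $(m/\ell)^{1/2}\ge C_2$. The right side is then positive for large $k$.

Finally, $\operatorname{supp}W_1$ has measure $O(k^{-2})$. At fixed $x$ we have $dt=\ell\,dy/(3k^2)$, and $\vartheta$ is an affine function of $y$ with slope $\sigma k\ell/3$. By the Riemann--Lebesgue lemma,
\[
\liminf_{k\to\infty}\iint W_x^2\ge\frac m6\int a^2\int\varphi^2\ge\frac{m|J|}{48}=\frac{r|Q|}{192}.
\]
All three conclusions hold once $k$ is large.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BSZ} J.~L. Bona, S.-M. Sun, B.-Y. Zhang, \emph{Non-homogeneous boundary value problems for the Korteweg--de Vries and the Korteweg--de Vries--Burgers equations in a quarter plane}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 25 (2008).
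\bibitem{BK} T. Buckmaster, H. Koch, \emph{The Korteweg--de Vries equation at $H^{-1}$ regularity}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 32 (2015).
\bibitem{BV} T. Buckmaster, V. Vicol, \emph{Nonuniqueness of weak solutions to the Navier--Stokes equation}, Ann. of Math. 189 (2019).
\bibitem{CG} R. de A. Capistrano-Filho, F. Gallego, \emph{Another look at the control properties of the Korteweg--de Vries equation}, arXiv:2409.15571.
\bibitem{CKV} A. Chapouto, R. Killip, M. Vi\c san, \emph{Bounded solutions of KdV: uniqueness and the loss of almost periodicity}, arXiv:2209.07501.
\bibitem{CL} A. Cheskidov, X. Luo, \emph{Sharp nonuniqueness for the Navier--Stokes equations}, Invent. Math. 229 (2022).
\bibitem{Ch} M. Christ, \emph{Nonuniqueness of weak solutions of the nonlinear Schr\"odinger equation}, arXiv:math/0503366.
\bibitem{CK} A. Cohen, T. Kappeler, \emph{Nonuniqueness for solutions of the Korteweg--de Vries equation}, Trans. Amer. Math. Soc. 312 (1989).
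\bibitem{DS} C. De Lellis, L. Sz\'ekelyhidi, \emph{The Euler equations as a differential inclusion}, Ann. of Math. 170 (2009).
\bibitem{ER} L. Esquivel, I. Rivas, \emph{$L^2$ well-posedness and bounded controllability of KdV-B equation}, arXiv:2502.06457.
\bibitem{Ev} L.~C. Evans, \emph{Partial Differential Equations}, 2nd ed., Amer. Math. Soc., 2010.
\bibitem{Ga} F.~A. Gallego, \emph{Controllability aspects of the Korteweg--de Vries Burgers equation on unbounded domains}, arXiv:1702.05631.
\bibitem{GO} L. Giacomelli, F. Otto, \emph{New bounds for the Kuramoto--Sivashinsky equation}, Comm. Pure Appl. Math. 58 (2005).
\bibitem{GMPR} N. Gismondi, K. Ma, M. Pathak, A.~F. Radu, \emph{Non-unique solutions to the periodic gKdV equation}, arXiv:2606.06916.
\bibitem{GP} F. Golse, B. Perthame, \emph{Optimal regularizing effect for scalar conservation laws}, Rev. Mat. Iberoam. 29 (2013).
\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.
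\bibitem{Ka} T. Kato, \emph{On the Cauchy problem for the (generalized) Korteweg--de Vries equation}, Adv. Math. Suppl. Stud. 8 (1983).
\bibitem{MP} E. Mitidieri, S.~I. Pohozaev, \emph{A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities}, Proc. Steklov Inst. Math. 234 (2001).
\bibitem{MGK} R.~M. Miura, C.~S. Gardner, M.~D. Kruskal, \emph{Korteweg--de Vries equation and generalizations. II}, J. Math. Phys. 9 (1968).
\bibitem{MR} L. Molinet, F. Ribaud, \emph{On the low regularity of the Korteweg--de Vries--Burgers equation}, Int. Math. Res. Not. (2002).
\bibitem{Mo} J. Moser, \emph{A Harnack inequality for parabolic differential equations}, Comm. Pure Appl. Math. 17 (1964).
\bibitem{Ro} L. Rosier, \emph{Exact boundary controllability for the linear Korteweg--de Vries equation on the half-line}, SIAM J. Control Optim. 39 (2000).
\bibitem{SG} C.~H. Su, C.~S. Gardner, \emph{Korteweg--de Vries equation and generalizations. III}, J. Math. Phys. 10 (1969).
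\bibitem{Wa} Y. Wang, \emph{Global well-posedness of the Korteweg--de Vries equation with smooth non-decaying initial data}, arXiv:2612.41665.
\bibitem{Wi} D.~V. Widder, \emph{Positive temperatures on an infinite rod}, Trans. Amer. Math. Soc. 55 (1944).
\end{thebibliography}

\end{document}
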